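# Polarization and homogeneous influence in planar social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stubborn agents it takes to polarize a society in the gossip model of Acemoglu, Como, Fagnani, and Ozdaglar. Those authors conjectured that any $o(\sqrt n)$ stubborn agents have homogeneous influence on the two-dimensional torus with $n$ nodes, meaning that almost all expected stationary beliefs are nearly equal. We show that the threshold on the torus has order $\log n$, and we determine how far it can be raised by an undirected planar network.

For connected unweighted planar graphs of bounded degree, and any fixed tolerance, the answer is $\Theta(\log^{3/2}n)$. In every large graph of this kind, $O(\log^{3/2}n)$ suitably placed stubborn agents drive almost half of the population close to belief $0$ and almost half close to belief $1$. Conversely, there are planar graphs of maximum degree four on which every placement of $c\log^{3/2}n$ stubborn agents has homogeneous influence, within the tolerance. If agents have at most $\Delta$ neighbors, $4\le\Delta<n$, and links have integer weights at most $\Lambda\le2^{\sqrt n}$, the worst-case threshold is $\Theta(\Delta+\log n\sqrt{\log(n\Lambda)})$.

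The main step concerns two independent absorbed random walks with uniform starting points on an unweighted planar graph. Their traces can intersect with probability bounded away from zero only if some fixed node is visited with probability $\Omega(\log^{-3/2}n)$.

## 1. Introduction

A few people who never change their minds can keep a society from reaching agreement. Splitting it into two camps is harder, since people who talk to each other enough end up exposed to the same mixture of views. How many immovable people does a split require, and how much protection can the structure of the society provide?

Acemoglu, Como, Fagnani, and Ozdaglar [1] studied a model in which regular agents average their beliefs with those of random neighbors, while stubborn agents keep theirs fixed. They proved that the stubborn agents have *homogeneous influence* when the network is highly fluid, that is, when its random walk mixes well before finding them. On the $d$-dimensional torus, $d\ge3$, this covers $o(n^{1-2/d})$ stubborn agents. They conjectured that $o(n^{1-1/d})$ suffices for all $d\ge2$ [1, Example 7].

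Two dimensions are of particular interest. The lazy walk on a bounded-degree planar graph has mixing time $\Omega(n)$ by Spielman and Teng [17], so the fluidity criterion for that walk gives no information. In the other direction, the separator theorem of Lipton and Tarjan [14] shows that $O(\sqrt n)$ stubborn agents can split such a graph. We know of no better general bound in the literature.

In this paper we find the true order of magnitude. Throughout this introduction the tolerance is fixed and $n$ is large.

First, a short argument shows that the conjecture fails for every $d\ge2$. The threshold on the torus has order $\log n$ for $d=2$ and $n^{1-2/d}$ for $d\ge3$ (Proposition 1).

Second, we show that the square grid is not the most resistant planar network. We construct unweighted planar graphs of maximum degree four that withstand $c\log^{3/2}n$ stubborn agents, wherever they are placed (Theorem 4).

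Third, we prove that this construction is optimal: every connected unweighted planar graph of bounded degree can be polarized by $O(\log^{3/2}n)$ stubborn agents (Theorem 3). The two bounds also match in their dependence on the degree, and on link weights up to $2^{\sqrt n}$. With a bounded number of neighbors and unrestricted weights, the worst case lies between $cn^{1/3}$ and $Cn^{1/3}\log n$. Thus no symmetric reweighting of a planar grid attains the conjectured $\sqrt n$.

The upper bound uses three known results. A committee selection theorem of Jiang, Munagala, and Wang [11] places the stubborn agents so that no regular agent is likely to be visited by the absorbed walk. The rectangle tiling of Brooks, Smith, Stone, and Tutte [5] is our tool for proving that two independent walks then rarely intersect (Theorem 2), which is the core of the paper. Finally, the separator theorem for string graphs sorts the trajectories into two camps. That theorem was stated by Lee [12]. His proof contained an error, and the result has been repaired in a preprint of Davies, Rzążewski, Spalding-Jamieson, and Walczak [8].

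The closest work on opinion dynamics is that of Como and Fagnani [7], who use electrical networks to exhibit a transition between polarization and homogeneous influence in two-community graphs. Yildiz et al. [18] place stubborn agents so as to shift the average opinion. The thresholds on tori are discrete counterparts of the capacity effects in the crushed ice problem of Rauch and Taylor [16].

Our argument is also related to work on infinite planar graphs. Benjamini, Curien, and Georgakopoulos [2] proved that two walks intersect almost surely when all bounded harmonic functions are constant. Benjamini and Schramm [3] and Georgakopoulos [9] analyzed walks through their horizontal position in a square tiling, and Carmesin and Georgakopoulos [6] used crossing flows in such tilings. The device of averaging over the center of a radial projection, used in Lemma 2, is borrowed from Hardt, Kinderlehrer, and Lin [10].

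Section 2 describes the model and two special cases. Section 3 studies planar walks with one source and one sink, and Section 4 passes to an arbitrary absorbing set. Section 5 states and proves the bounds on the threshold. Section 6 concludes.

**Basic notation and terminology.** An *electrical network* is a finite connected graph with conductances $\kappa_e=\kappa_{vw}>0$ on its links $e=\{v,w\}$. Its random walk $W(k)$ moves from $v$ to $w$ with probability $\kappa_{vw}/d_v$, where $d_v=\sum_w\kappa_{vw}$. Given an absorbing set $\mathcal S$, let $g(v,w)$ be the expected number of visits to $w$ before absorption, starting from $v$, divided by $d_w$.

We use standard facts from [13, 15]. The kernel $g$ is symmetric and positive definite off $\mathcal S$, the number $g(v,v)$ is the effective resistance from $v$ to $\mathcal S$, and
$$\mathbb P_v(W\text{ visits }w)=g(v,w)/g(w,w),\qquad w\notin\mathcal S.\tag{1}$$
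By Thomson's principle, a flow $\omega$ with net outflow $q_v$ at each $v\notin\mathcal S$ satisfies
$$\sum_e\omega_e^2/\kappa_e\ge\sum_{v,w}q_vq_wg(v,w).\tag{2}$$
The *energy* of a function $f$ is $\sum_{\{v,w\}}\kappa_{vw}(f(v)-f(w))^2$. We write $\mathbb T=\mathbb R/\mathbb Z$ and assume $n\ge3$. The letters $c,C$ denote positive constants that may change from line to line and are universal unless stated otherwise.

## 2. Belief model and placements of stubborn agents

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected multigraph without loops, with $n$ nodes and link multiplicities $\kappa_{vw}$. A *placement* consists of a nonempty set $\mathcal S\subseteq\mathcal V$ of stubborn agents and their beliefs $x_s\in[0,1]$. Its *size* is $|\mathcal S|$. Each regular agent $a\in\mathcal A=\mathcal V\setminus\mathcal S$, at rate one, selects a neighbor $v$ with probability $\kappa_{av}/d_a$ and moves her belief a fraction $\theta\in(0,1]$ of the way to that of $v$.

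By [1, Theorems 1 and 3], the beliefs converge in law to a vector $X$ with
$$\mathbb E[X_v]=\sum_s\gamma^v_sx_s,\qquad\gamma_s^v=\mathbb P_v(W\text{ is absorbed at }s).\tag{3}$$
Thus $v\mapsto\mathbb E[X_v]$ is the harmonic extension of $x$. We use only (3), so our results hold for every $\theta$.

**Definition 1.** Let $0<\varepsilon<1/4$. A placement is *$\varepsilon$-homogeneous* if, for some $z$, all but at most $\varepsilon n$ agents satisfy $|\mathbb E[X_v]-z|\le\varepsilon$. It is *$\varepsilon$-polarizing* if at least $(1/2-\varepsilon)n$ agents satisfy $\mathbb E[X_v]\le\varepsilon$ and at least $(1/2-\varepsilon)n$ satisfy $\mathbb E[X_v]\ge1-\varepsilon$.

No placement has both properties. Two special cases show what governs the passage from one to the other.

### 2.1. A single hub

Attach $\Delta<n$ paths, with lengths differing by at most one, to a central node. Each path has at most $2n/\Delta$ nodes. If it contains no stubborn agent, all its nodes share the expected belief of the center. Hence every placement of size at most $\varepsilon\Delta/2$ is $\varepsilon$-homogeneous.

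### 2.2. Tori

**Proposition 1.** *Fix $d\ge2$ and $\varepsilon$, and consider the torus with $n=m^d$ nodes, $m$ large. Put $k_2=\log n$, and $k_d=n^{1-2/d}$ for $d\ge3$. Every placement of size at most $ck_d$ is $\varepsilon$-homogeneous, and some placement of size at most $Ck_d$ is $\varepsilon$-polarizing. Here and in the proof, constants depend on $d$ and $\varepsilon$.*

*Proof.* Choose $t\in[m^2,Cm^2]$ such that the unabsorbed lazy walk at time $t$ is within total variation distance $\varepsilon/2$ of uniform. From a uniform start, the expected number of visits to a given node by time $2t$ is $(2t+1)/n$. Given a visit by time $t$, this expectation is at least $c\log m$ if $d=2$, and at least $1$ in any case. The probability of meeting $\mathcal S$ by time $t$ is therefore at most $C|\mathcal S|/k_d$.

By optional stopping, $\mathbb E[X_v]$ differs from its population average by at most $\varepsilon/2+\mathbb P_v(\text{meet }\mathcal S\text{ by time }t)$. Markov's inequality gives the first claim.

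For the second, take $f:\mathcal V\to[0,1]$, piecewise linear in the first coordinate, that takes each of the values $0$ and $1$ on at least $(1/2-\varepsilon)n$ nodes and has energy at most $Cm^{d-2}$. Start with any singleton $\mathcal S$, and let $h$ be the harmonic extension of $f|_{\mathcal S}$. As long as some node has $|f(v)-h(v)|>\varepsilon$, add it to $\mathcal S$.

The resulting change in $h$ vanishes on the old set $\mathcal S$, so it is orthogonal to the old $h$ for the energy form. Each step thus raises the energy of $h$ by at least $\varepsilon^2/R$, where $R$ is the largest effective resistance between two nodes. The energy of $h$ never exceeds that of $f$. Since $R\le C\log m$ for $d=2$ and $R\le C$ for $d\ge3$, the procedure stops within $Ck_d$ steps. ∎

This disproves the conjecture in [1], and shows that the fluidity bound is sharp on tori of dimension at least three. The second half of the proof also applies to the planar square grid.

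## 3. Planar walks with a single source and a single sink

In this section we consider a planar electrical network with at most $n$ nodes, and a walk started at $a$ and absorbed at $b\ne a$. Put
$$U_v=g(a,v),\qquad R_v=g(v,v),\qquad p_v=U_v/R_v\quad(v\ne b).$$
We call $U_v$ the *height* of $v$. By (1), $p_v$ is the probability of visiting $v$.

**Assumption 1.** The set $\mathcal Q\subseteq\mathcal V\setminus\{a,b\}$ and the numbers $p>0$, $J\ge1$ satisfy $0<p_v\le p$ on $\mathcal Q$. Moreover, either (i) $U_v\le2^JU_w$ for all $v,w\in\mathcal Q$, or (ii) $np\log n\le J$.

The *final segment* $\mathcal F\subseteq\mathcal Q$ is the set of nodes visited after the last visit to $\mathcal V\setminus(\mathcal Q\cup\{b\})$ and before absorption. We will show that two independent final segments rarely intersect when $p\sqrt J\log n$ is small.

The first lemma does not need planarity. It says that integer charges cannot screen each other well enough to be cheaper than a single charge.

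**Lemma 1.** *Let $r\ge0$, and let $q$ be an integer-valued function supported on $\{v\ne b:R_v\ge r\}$. Then $\sum_{v,w}q_vq_wg(v,w)\ge r\sum_vq_v$.*

*Proof.* Choose vectors $y_v$ with $\langle y_v,y_w\rangle=g(v,w)$ and $y_b=0$, and put $y(q)=\sum_vq_vy_v$. We argue by induction on the size of the support, the case $q=0$ being trivial.

Let $v$ maximize $R_v$ over the support, and let $\mathcal D$ be the rest of the support. Let $Y$ be the first node of $\mathcal D\cup\{b\}$ reached by a walk from $v$. Put $\bar y=\mathbb E[y_Y]$ and $\beta=\mathbb P(Y=b)$.

For $w\in\mathcal D$, the function $g(\cdot,w)$ is harmonic off $\{w,b\}$, so $y_v-\bar y$ is orthogonal to $y_w$. Hence $D:=\|y_v-\bar y\|^2=R_v-\|\bar y\|^2$. By the choice of $v$,
$$\mathbb E\|y_Y-\bar y\|^2\le(1-\beta)R_v-\|\bar y\|^2\le D-\beta r.$$
Move each of the $|q_v|$ signed unit charges at $v$ to an independent copy of $Y$, and discard those that land at $b$. This gives a random integer function $q'$ supported on $\mathcal D$, with
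$$\mathbb E\|y(q')\|^2\le\|y(q)\|^2-q_v^2D+|q_v|(D-\beta r)\le\|y(q)\|^2-|q_v|\beta r.$$
By induction, the left side is at least $r(\sum_wq_w-\beta q_v)$. The claim follows. ∎

We now introduce the tiling. We may assume that $\mathcal Q$ is nonempty and that parallel links have been merged.

We may also assume that adjacent nodes have different heights. Indeed, add links of small conductance to obtain a triangulation. Each link then lies on a simple path from $a$ to $b$. Its current is a rational function of the conductances, and is not identically zero, as one sees by making the conductances on that path large. So an arbitrarily small perturbation makes all currents nonzero. The heights, the $p_v$, and the law of $\mathcal F$ are continuous in the conductances, and Assumption 1 survives with $2p$ and $2J$.

There are now at most $3n$ links. Let $e^+$ and $e^-$ be the upper and lower ends of $e$, write $\nabla_ef=f(e^+)-f(e^-)$, and put
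$$\alpha_e=\kappa_e\nabla_eU,\qquad\sigma_e=\kappa_e(U_{e^+}+U_{e^-}),\qquad\tau_e=\alpha_e/\sigma_e\in(0,1].$$
Here $\alpha$ is the unit current from $a$ to $b$, and $\sigma_e$ is the expected number of traversals of $e$.

The tiling theorem [5] (see [3], and [4, Section 2] for the weighted cylindrical form) assigns closed arcs $I_e,I_v\subseteq\mathbb T$ to links and nodes with the following properties.

- The arc $I_e$ has length $\alpha_e$, and the rectangles $I_e\times[U_{e^-},U_{e^+}]$ tile $\mathbb T\times[0,U_a]$.
- For $v\ne b$, the arcs of the links with $e^+=v$ tile $I_v$. For $v\ne a$, so do the arcs of the links with $e^-=v$. Also $I_a=I_b=\mathbb T$.

In particular, for almost every $\phi\in\mathbb T$, the links whose arcs contain $\phi$ form a descending path $\mathcal P_\phi$ from $a$ to $b$.

We record two estimates:
$$|I_v|\le p\quad(v\in\mathcal Q),\qquad\qquad\sum_{e:\,e\cap\mathcal Q\ne\emptyset}\sigma_e\tau_e^2\le CJ.\tag{4}$$
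For the first, let $g'$ be the kernel with absorbing set $\{v,b\}$. Then $U_w=g'(a,w)+p_vg(v,w)$ and $g(v,w)\le g(v,v)$, so
$$|I_v|=\sum_w\kappa_{vw}(U_w-U_v)_+\le\sum_w\kappa_{vw}g'(a,w)=p_v.$$
For the second, note that $\sigma_e\tau_e^2=\alpha_e\tau_e$. In case (ii), the sum is at most $3np\le3J$. In case (i), it is the average over $\phi$ of the sum of $\tau_e$ over the links of $\mathcal P_\phi$ that touch $\mathcal Q$. At most two of these have an end outside the range of heights of $\mathcal Q$. The others contribute at most $J\log2$, since $\tau_e\le\log(U_{e^+}/U_{e^-})$.

Let $C_0\ge4$ be a large universal constant. In Lemmas 2–4 we suppose that $2C_0p\sqrt J\log n\le2^{-9}$, and we choose
$$\rho\in[C_0p\log n,\,2C_0p\log n]$$
with $1/\rho$ an integer. Divide $\mathbb T$ into closed arcs of length $\rho$, called *strips*, whose endpoints are not endpoints of any $I_e$. For a strip $\Sigma$, let $\mathcal Q_\Sigma=\{v\in\mathcal Q:I_v\cap\Sigma\ne\emptyset\}$. A node of $\mathcal Q_\Sigma$ is a *left* or *right* node if its arc contains the corresponding endpoint of $\Sigma$. Since $2p<\rho$, a left node and a right node can neither coincide nor be adjacent.

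The next lemma says that rarely visited nodes conduct poorly in the horizontal direction.

**Lemma 2.** *Let $\mathcal H\subseteq\mathcal Q_\Sigma$ have all its heights in $[t,16t]$. There is $f:\mathcal H\to[0,1]$, equal to $0$ on left nodes and $1$ on right nodes, such that*
$$\sum_{e\subseteq\mathcal H}\kappa_e(\nabla_ef)^2\le\rho/t.$$

*Proof.* Let $f$ minimize the sum, and suppose that the minimum $D$ exceeds $\rho/t$. Put $\beta_e=-\kappa_e\nabla_ef/D$ for $e\subseteq\mathcal H$, and $\beta_e=0$ otherwise. With links oriented downward, $\beta$ is a unit flow from the left nodes to the right nodes, and
$$|\beta_e|/\kappa_e\le t/\rho,\qquad\sum_e\beta_e^2/\kappa_e\le t/\rho.\tag{5}$$
If $\beta_e\ne0$, then one end of $e$ is neither left nor right, so $I_e$ lies in the interior of $\Sigma$. We will combine $\alpha$ and $\beta$ into a flow that contradicts Lemma 1.

*Step 1: a stream function.* Identify $\Sigma$ with $[0,1]$ by rescaling. Let $\lambda_v$ be the net outflow of $\beta$ at $v$ if $v$ is a left node, and zero otherwise. When $\beta_e\ne0$, let $F_e(\phi)$ be the fraction of $I_e$ lying to the left of $\phi$. For each level $y\in(0,U_a)$ that is not the height of a node, define
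$$\Psi_y(\phi)=\sum_{v:\,U_v>y}\lambda_v-\sum_{e:\,U_{e^-}<y<U_{e^+}}\beta_eF_e(\phi),\qquad0\le\phi\le1.$$
Equivalently, $\Psi_y=\sum_{v:U_v>y}\psi_v$, where
$$\psi_v=\lambda_v+\sum_{e:\,e^-=v}\beta_eF_e-\sum_{e:\,e^+=v}\beta_eF_e.$$
Each $\psi_v$ is continuous and is zero unless $v\in\mathcal H$. By flow conservation, it vanishes outside $I_v$.

A node at a height strictly between the ends of $e$ has an arc whose interior misses $I_e$. So the restriction of $\Psi_y$ to $I_e\cap\Sigma$ is the same for all levels crossed by $e$. It is affine on each component, with total increment $-\beta_e$. Finally, $\Psi_y\equiv0$ above all the heights in $\mathcal H$, and $\Psi_y\equiv1$ below them.

*Step 2: a flow with integer divergence.* Let $z$ be uniform in $[1/4,3/4]^2$. Define a continuous map $\Theta_z:([0,1]\times\mathbb R)\setminus\{z\}\to\mathbb T$ as follows. Truncate the second coordinate to $[0,1]$, and project radially from $z$ onto the boundary of the unit square. Then send $(\phi,1)$ to $\phi$ modulo $1$, and the other three sides to $0$.

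Almost surely $z$ lies on none of the finitely many graphs of the $\Psi_y$. Let $\omega_e$ be the increment of a continuous real lift of $\Theta_z$ along the graph of $\Psi_y$ over $I_e\cap\Sigma$, from left to right and summed over components. Here $y$ is any level crossed by $e$. Regard $\omega$ as a downward flow, with net outflow $q_v$ at $v$.

For $v\ne a,b$, the inflow and outflow at $v$ are the increments along two graphs over $I_v\cap\Sigma$ that differ by $\psi_v$. Thus $q_v=0$ if $v\notin\mathcal H$. If $v\in\mathcal H$, then $I_v\cap\Sigma$ is an interval. At each of its endpoints, either $\psi_v=0$, or $\phi\in\{0,1\}$ and $\Theta_z=0$. The two increments therefore agree modulo $1$, and $q_v$ is an integer.

We have $\omega_e=0$ if $e^+=a$ or $U_{e^+}>16t$, since then we can take $\Psi_y\equiv0$. The total flow into $b$ is $1$, since near $b$ we have $\Psi_y\equiv1$. Hence $\sum_{v\in\mathcal H}q_v=1$. As $R_v=U_v/p_v\ge t/p$ on $\mathcal H$, Lemma 1 and (2) give
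$$\sum_e\omega_e^2/\kappa_e\ge t/p.\tag{6}$$

*Step 3: averaging over $z$.* Let $\alpha'_e\le\alpha_e/\rho$ be the rescaled length of $I_e\cap\Sigma$, and put $\ell_e=\alpha'_e+|\beta_e|$. After truncation, the graph defining $\omega_e$ consists of at most three segments of length at most $\ell_e$. The increment along a segment is at most a constant times the angle it subtends at $z$. That angle is at most $C\min\{1,\ell_e/|z-z_0|\}$, where $z_0$ is an endpoint of the segment. Integration gives
$$\mathbb E[\omega_e^2]\le C\ell_e^2\log(2+1/\ell_e).$$
Only links with $U_{e^+}\le16t$ and $\ell_e>0$ matter. For these, $\alpha'_e/\kappa_e\le\nabla_eU/\rho\le16t/\rho$. Also $\sum_e\alpha'_e\nabla_eU\le16t$, because the rectangles do not overlap. Together with (5), this yields
$$\ell_e/\kappa_e\le17t/\rho,\qquad\sum_e\ell_e^2/\kappa_e\le34t/\rho.$$
Use the second bound for links with $\ell_e\ge1/n$. By the first, each of the at most $3n$ other links contributes at most $Ct\log n/(\rho n)$. Therefore
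$$\mathbb E\sum_e\omega_e^2/\kappa_e\le\frac{Ct\log n}{\rho}\le\frac{C}{C_0}\,\frac tp,$$
with $C$ independent of $C_0$. For $C_0>C$, this contradicts (6). ∎

We next glue these functions into an approximation of the horizontal coordinate.

**Lemma 3.** *For every $m$-Lipschitz $F:\mathbb T\to[0,1]$, there is $f:\mathcal Q\to[0,1]$ such that*
$$|f(v)-F(\phi)|\le2m\rho\quad(v\in\mathcal Q,\ \phi\in I_v),\qquad\sum_{e\subseteq\mathcal Q}\sigma_e(\nabla_ef)^2\le Cm^2\rho^2J.$$

*Proof.* For $j\in\mathbb Z$, let $\mathcal H_{\Sigma,j}=\{v\in\mathcal Q_\Sigma:2^{j-2}\le U_v\le2^{j+2}\}$. Lemma 2 gives a function $f_{\Sigma,j}$ on this set with $\sum_e\sigma_e(\nabla_ef_{\Sigma,j})^2\le32\rho$. The number of nonempty sets $\mathcal H_{\Sigma,j}$ is at most $(J+5)/\rho$ in case (i), and at most $10n$ in case (ii). In both cases it is at most $CJ/\rho$.

The functions $\chi_j(v)=(1-|\log_2U_v-j|)_+$ sum to one. Put $f_\Sigma=\sum_j\chi_jf_{\Sigma,j}$ on $\mathcal Q_\Sigma$. It takes values in $[0,1]$, and equals $0$ on left nodes and $1$ on right nodes.

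Let $e\subseteq\mathcal Q_\Sigma$. If $U_{e^+}>2U_{e^-}$, then $|\nabla_ef_\Sigma|\le1\le3\tau_e$. Otherwise, $e\subseteq\mathcal H_{\Sigma,j}$ whenever $\chi_j$ is nonzero at an end of $e$, and $\sum_j|\nabla_e\chi_j|\le C\tau_e$. In that case
$$|\nabla_ef_\Sigma|\le C\tau_e+\sum_j\chi_j(e^+)|\nabla_ef_{\Sigma,j}|.$$
Each link within $\mathcal Q$ lies within one or two of the sets $\mathcal Q_\Sigma$. By Jensen's inequality and (4),
$$\sum_\Sigma\sum_{e\subseteq\mathcal Q_\Sigma}\sigma_e(\nabla_ef_\Sigma)^2\le CJ.$$
For $\Sigma=[\phi_0,\phi_1]$, define $f=F(\phi_0)+(F(\phi_1)-F(\phi_0))f_\Sigma$ on $\mathcal Q_\Sigma$. These definitions agree on overlaps, because a node belonging to two strips is a right node of one and a left node of the next. Both claims follow from $|F(\phi_1)-F(\phi_0)|\le m\rho$ and $|I_v|\le\rho$. ∎

**Lemma 4.** *Let $m\rho\le1/8$, and let $A_0,A_1\subseteq\mathbb T$ be nonempty closed sets at distance at least $1/m$. Put $\mathcal D_i=\{v\in\mathcal Q:I_v\cap A_i\ne\emptyset\}$. The probability that $\mathcal F$ meets both $\mathcal D_0$ and $\mathcal D_1$ is at most $Cm\rho\sqrt J$.*

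*Proof.* The sets $\mathcal D_0,\mathcal D_1$ are disjoint. By symmetry, it suffices to bound the event $E$ that $\mathcal F$ meets both and that $\mathcal D_0$ is the one visited last. Apply Lemma 3 to $F=\min\{1,m\operatorname{dist}(\cdot,A_0)\}$.

Let $\mathcal Z=\mathcal D_1\cup(\mathcal V\setminus(\mathcal Q\cup\{b\}))$, and let $h(v)$ be the probability that a walk from $v$ visits $\mathcal D_0$ but never $\mathcal Z$. Then $h=0$ off $\mathcal Q$. Also, $h$ is the difference between the probabilities of avoiding $\mathcal Z$ and of avoiding $\mathcal Z\cup\mathcal D_0$. Along the walk, each of these is a $[0,1]$-valued submartingale, so its squared increments have expected sum at most $1$. Hence
$$\sum_e\sigma_e(\nabla_eh)^2\le4.\tag{7}$$

Let $k_1$ and $k_0$ be the times of the last visits to $\mathcal Z$ and $\mathcal D_0$, with $k_0=-1$ if there is none. Let $Y$ be the sum of $f(W(k-1))-f(W(k))$ over those $k$ with $k_1<k\le k_0$ and $W(k-1)\in\mathcal Q$. The sum telescopes, giving $Y\ge1/2$ on $E$ and $Y\ge-2m\rho$ always. So it suffices to prove $\mathbb E[Y]\le Cm\rho\sqrt J$.

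The condition $k_1<k\le k_0$ says that the walk from time $k$ onward visits $\mathcal D_0$ but not $\mathcal Z$. By the Markov property,
$$\begin{aligned}\mathbb E[Y]&=\sum_{v,w\in\mathcal Q}\kappa_{vw}U_vh(w)(f(v)-f(w))\\&=\sum_{e\subseteq\mathcal Q}\alpha_eh(e^-)\nabla_ef-\sum_{e\subseteq\mathcal Q}\kappa_eU_{e^-}\nabla_eh\,\nabla_ef.\end{aligned}\tag{8}$$
The last sum is at most $Cm\rho\sqrt J$ in absolute value, by Cauchy–Schwarz, (7), and Lemma 3.

Write the other sum as an integral over $\phi$ of sums along $\mathcal P_\phi$. Let $v_1,\dots,v_r$ be a maximal run of $\mathcal P_\phi$ in $\mathcal Q$, preceded by $v_0$ and followed by $v_{r+1}$. Put $h_i=h(v_i)$ and $u_i=f(v_i)-F(\phi)$, so that $h_0=h_{r+1}=0$ and $|u_i|\le2m\rho$. The run contributes
$$\sum_{i=1}^{r-1}h_{i+1}(u_i-u_{i+1})=u_1(h_1-h_0)+\sum_{i=1}^ru_i(h_{i+1}-h_i).$$
Summing over runs and integrating over $\phi$, we bound the sum by
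$$2m\rho\sum_{e:\,e\cap\mathcal Q\ne\emptyset}\sigma_e\tau_e|\nabla_eh|\le Cm\rho\sqrt J,$$
where we used (4) and (7). ∎

**Theorem 1.** *In a planar electrical network satisfying Assumption 1, the final segments of two independent walks satisfy*
$$\mathbb P(\mathcal F\cap\mathcal F'\ne\emptyset)\le C(p\sqrt J\log n)^{1/3}.$$

*Proof.* We may assume the smallness condition of Lemmas 2–4, since otherwise the claim is trivial. Put $m=\lfloor(\rho\sqrt J)^{-1/3}\rfloor$, so that $m\ge8$ and $m\rho\le1/8$.

The walk enters $b$ through a link $e$ with probability $\kappa_eU_{e^+}=\alpha_e$. Choose $Z$ uniformly in the arc of this link. Then $Z$ is uniform on $\mathbb T$. If $\mathcal F$ is nonempty, the arc of its last node contains $Z$.

Cover $\mathbb T$ by $m$ arcs $A_0$ of length $1/m$, and apply Lemma 4 to each, with $A_1$ the set of points at distance at least $1/m$ from $A_0$. Except with probability $Cm^2\rho\sqrt J$, the arcs of all nodes in $\mathcal F$ lie within $2/m$ of $Z$. If this holds for both walks and $\mathcal F\cap\mathcal F'\ne\emptyset$, then $Z$ and $Z'$ are within $4/m$ of each other. The probability of an intersection is thus at most $8/m+Cm^2\rho\sqrt J$. ∎

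## 4. Intersections of walks absorbed by the stubborn agents

We return to the model of Section 2. Let $\mathbb G(n,\Delta,\Lambda)$ be the class of connected planar multigraphs on $n$ nodes in which each node has at most $\Delta$ distinct neighbors and each link has multiplicity at most $\Lambda$. Put
$$\Gamma=\Gamma(n,\Lambda)=\log n\cdot\min\{\sqrt{\log(n\Lambda)},\,n^{1/3}\}.$$
For unweighted graphs, $\Gamma=\log^{3/2}n$.

Let $\mu$ be uniform on $\mathcal V$. The *trace* $\mathcal T$ is the set of nodes visited by a walk started from $\mu$, including the stubborn agent that absorbs it. Put $\nu_s=\mathbb P(s\in\mathcal T)$. For $a\in\mathcal A$ and $s\in\mathcal S$, define the likelihood ratios
$$\xi_a(v)=\frac{g(a,v)}{\sum_w\mu_wg(w,v)}\quad(v\in\mathcal A),\qquad\zeta_s(v)=\frac{\gamma_s^v}{\nu_s}\quad(v\in\mathcal V).$$
When $\gamma^a_s>0$, the *bridge* $\mathbb P_a^s$ is the walk from $a$ conditioned on absorption at $s$.

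**Lemma 5.** *Let $\mathcal D\subseteq\mathcal A$ be nonempty. Let $E$ be the event of visiting $\mathcal D$, or of visiting $\mathcal D$ and then another given subset of $\mathcal A$. Then*
$$\min_{\mathcal D}\xi_a\cdot\mathbb P_\mu(E)\le\mathbb P_a(E)\le\max_{\mathcal D}\xi_a\cdot\mathbb P_\mu(E).\tag{9}$$
*Moreover, for every initial law and every stopping time $T$,*
$$\mathbb P(T<\infty,\ W\text{ is absorbed at }s)=\nu_s\,\mathbb E[\zeta_s(W(T));\,T<\infty].\tag{10}$$

*Proof.* The function $v\mapsto\mathbb P_v(E)$ vanishes on $\mathcal S$, is superharmonic on $\mathcal A$, and is harmonic on $\mathcal A\setminus\mathcal D$. It is therefore a nonnegative combination of the functions $g(\cdot,w)$, $w\in\mathcal D$, which gives (9). Identity (10) is the strong Markov property. ∎

In particular,
$$\mathbb P^s_a(T<\infty)=\mathbb E_a[\zeta_s(W(T));\,T<\infty]/\zeta_s(a).\tag{11}$$

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\eta>0$ with the following property. Let $\mathcal G\in\mathbb G(n,\Delta,\Lambda)$ and $\mathcal S\ne\emptyset$ satisfy*
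$$\mathbb P(v\in\mathcal T)\le\eta/\Gamma\quad(v\in\mathcal A),\qquad\nu_s\le\eta\quad(s\in\mathcal S).$$
*Then two independent traces intersect with probability at most $\delta$.*

*Proof.* Put $K=7/\delta$ and $L=16K^8$, take $\eta\le1/L$, and suppose that the intersection probability exceeds $7/K$.

*Step 1: choosing a bridge.* Let $a$ and $s$ be the first and last nodes of the first walk. When $a$ is regular, put
$$\mathcal M=\{v\in\mathcal A:\ \xi_a(v),\zeta_s(v)\in[1/K,K]\}.$$
By (9) and (11), every $\mathcal D\subseteq\mathcal M$ satisfies
$$\frac{\mathbb P_\mu(\text{visit }\mathcal D)}{K^2\zeta_s(a)}\le\mathbb P_a^s(\text{visit }\mathcal D)\le\frac{K^2}{\zeta_s(a)}.\tag{12}$$
The traces share a stubborn node with probability $\sum_s\nu_s^2\le1/K$. If they share a regular node, then $a$ is regular. On that event, each of the following has probability at most $1/K$:

- $\mathcal T'$ contains a regular node with $\xi_a>K$, by (9);
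- $\mathcal T$ contains a regular node with $\xi_a<1/K$, by (9);
- $\mathcal T'$ contains a regular node with $\zeta_s>K$, by (10);
- $\mathcal T$ contains a regular node with $\zeta_s<1/K$, by (10) summed over $s$;
- $\zeta_s(a)>K^3$ and $\mathcal T$ meets $\mathcal M$, by (12).

Hence there is a fixed pair $(a,s)$ with $1/K\le\zeta_s(a)\le K^3$, given which $\mathcal T\cap\mathcal T'\cap\mathcal M$ is nonempty with probability at least $1/K$. Apply (12) with $\mathcal D=\mathcal T\cap\mathcal M$. It follows that two independent bridges from $a$ to $s$ intersect in $\mathcal M$ with probability at least $K^{-6}$.

*Step 2: passing to a single sink.* Let $\mathcal B=\{v:\zeta_s(v)\ge L\}$. It contains $s$, since $\nu_s\le1/L$, and does not contain $a$. By the maximum principle, it is connected. On the nodes with $\zeta_s>0$, put conductances $\kappa_{vw}\zeta_s(v)\zeta_s(w)$, and contract $\mathcal B$ to a node $b$. This is a planar electrical network, and its walk from $a$ to $b$ is the bridge stopped on reaching $\mathcal B$.

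Use the notation $U_v,R_v,p_v$ of Section 3 for this network, and set
$$\mathcal Q=\{v\in\mathcal A:\ 1/L\le\zeta_s(v)<L,\ \ \xi_a(v)\le L^2,\ \ p_v\ge1/(nL)\}.$$
By (9) and (11), $p_v\le p:=KL^3\eta/\Gamma$ on $\mathcal Q$. For small $\eta$, this also shows that $a\notin\mathcal Q$.

Conditioning on absorption at $s$ does not change the probabilities of closed paths. So $R_v\zeta_s(v)^2$ is the resistance from $v$ to $\mathcal S\cup\mathcal B$ in $\mathcal G$, which lies in $[1/(n\Lambda),n]$. Since $U_v=p_vR_v$, heights in $\mathcal Q$ differ by a factor of at most $n^3\Lambda L^5$. Put
$$J=\min\{\log_2(n^3\Lambda L^5),\,n^{2/3}\}.$$
Then $p\sqrt J\log n\le C_\delta\eta$. Once $C_\delta\eta\le1$, Assumption 1 holds, in case (i) or (ii) according to which term attains the minimum.

*Step 3: locating the intersection.* All visits of a bridge to $\mathcal M$ belong to the final segment of the stopped walk, unless one of the following occurs.

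- It visits $\mathcal M$ after $\mathcal B$. By (11), applied from the first node of $\mathcal B$ it reaches, this has probability at most $K/L$.
- It visits a node with $\zeta_s<1/L$. By (11), this has probability at most $K/L$.
- After $\mathcal M$, it visits a node outside $\mathcal B$ with $\xi_a>L^2$. Two applications of (9) bound the $\mathbb P_a$-probability by $K/L^2$. By (11), the bridge probability is at most $K^2/L$.
- Before $\mathcal B$, it visits a node with $p_v<1/(nL)$. This has probability at most $1/L$.

For two bridges, these probabilities total at most $8K^2/L=K^{-6}/2$. Step 1 and Theorem 1 now give
$$K^{-6}/2\le\mathbb P(\mathcal F\cap\mathcal F'\ne\emptyset)\le C(C_\delta\eta)^{1/3},$$
which is false for small $\eta$. ∎

## 5. The polarization threshold of planar networks

### 5.1. Upper and lower bounds

In the next two theorems, $0<\varepsilon<1/4$ is fixed and $n$ is sufficiently large in terms of $\varepsilon$ alone.

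**Theorem 3.** *Every $\mathcal G\in\mathbb G(n,\Delta,\Lambda)$ has an $\varepsilon$-polarizing placement with beliefs in $\{0,1\}$ and size at most $C_\varepsilon(\Delta+\Gamma(n,\Lambda))$.*

**Theorem 4.** *Let $4\le\Delta<n$.*

*(i) If $1\le\Lambda\le2^{\sqrt n}$, there is $\mathcal G\in\mathbb G(n,\Delta,\Lambda)$ on which every placement of size at most $c_\varepsilon(\Delta+\Gamma(n,\Lambda))$ is $\varepsilon$-homogeneous.*

*(ii) If $\Lambda\ge2^{n^{2/3}}$, the same holds with the bound $c_\varepsilon(\Delta+n^{1/3})$.*

In the range of (i), the two bounds have the same order. On the most resistant networks, a constant factor in the number of stubborn agents therefore separates homogeneous influence for every placement from almost complete polarization for some placement. We give the construction first.

### 5.2. Networks that resist polarization

The example is a tube in which the walk drifts toward one end. The drift shortens the time available for finding any particular node. The tube is long enough that the walk still forgets where it started.

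**Example 1 (graded tube).** Take an even integer $\ell\ge2$, integers $J_1,J_2\ge0$ with sum $J$, and a small $\eta>0$. Let $m\ge3$ be an odd integer in $[\eta\ell\sqrt J,\,2\eta\ell\sqrt J]$. In the cylinder $\mathbb Z_m\times\{0,\dots,\ell J\}$, give each link whose highest end is in row $y$ the resistance
$$r_y=2^{\lceil y/\ell\rceil-J_2}.$$
Realize a resistance $r\le1$ by $1/r$ parallel links, and a resistance $r>1$ by a path of $r$ links. The resulting *tube* has at most $C\eta\ell^2J^{3/2}2^{J_1}$ nodes.

Bring the total to $n$ by attaching a pendant path to each of the $m$ cylinder nodes of the top row, with lengths differing by at most one. The graph belongs to $\mathbb G(n,4,2^{J_2})$.

*Proof of Theorem 4.* Section 2.1 supplies the bound $c_\varepsilon\Delta$. Since we may use the better of two examples, it suffices to obtain the other term. In case (i), take
$$\ell=2\lceil n^{1/16}\rceil,\qquad J_1=\lfloor\tfrac1{16}\log_2n\rfloor,\qquad J_2=\lfloor\log_2\Lambda\rfloor.$$
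In case (ii), take $\ell=2$, $J_1=0$, and $J_2=\lfloor n^{2/3}\rfloor$. In both cases $J\to\infty$, and the tube has at most $C\eta n\le\varepsilon n/4$ nodes if $\eta$ is small. It suffices to show that placements of size at most $c_\varepsilon\sqrt J\log\ell$ are $\varepsilon$-homogeneous.

Ignore $\mathcal S$ for now, and stop the walk on reaching row $0$. Observed at successive distinct cylinder nodes, it is the walk of the cylinder with resistances $r_y$.

*No node is likely to be visited.* Start uniformly among the $m$ top nodes. Let $v$ be a cylinder node in row $y\ge1$, and put $y_*=\min\{y,\ell\}$. By rotational symmetry, the average of $g(\cdot,v)$ over the starting nodes is
$$\frac1m\sum_{i=1}^yr_i\le\frac{2y_*r_y}m.$$
For $1\le i\le y_*$, the links joining cylinder distances $i-1$ and $i$ from $v$ separate $v$ from row $0$. These cutsets are disjoint, and the $i$th has at most $Ci$ links, each of resistance at least $r_y/2$. The Nash-Williams inequality gives $g(v,v)\ge cr_y\log(1+y_*)$. By (1), $v$ is visited with probability at most
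$$p:=\frac{C\ell}{m\log\ell}\le\frac{C}{\eta\sqrt J\log\ell}.$$
After increasing $C$, this bound holds for every node of the graph. Indeed, each cylinder node of row $0$ is reached with probability $1/m\le p$, and an added node can be visited only after a cylinder node at an end of its path.

*The walk forgets its starting point.* Start at any top node. For $1\le j\le J$, consider the period from the first visit to row $(j-1/2)\ell$ until the row has changed by $\ell/2$. These periods are disjoint. During each, the observed walk is a simple random walk on the cylinder. It therefore makes at least $\ell^2$ horizontal steps with probability at least a universal $c_0>0$, independently for different $j$.

By Chebyshev's inequality, with probability $1-O(1/J)$ there are at least
$$c_0J\ell^2/2\ge c_0m^2/(8\eta^2)$$
horizontal steps. Given the sequence of rows, their signs are independent and fair. The simple random walk on an odd cycle mixes in $O(m^2)$ steps. So, for $\eta$ small in terms of $\varepsilon$ and $n$ large, the point of arrival in row $0$ is within total variation distance $\varepsilon/2$ of uniform.

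*Conclusion.* Take a placement with $|\mathcal S|p\le\varepsilon^2/16$, and let $z$ be the average expected belief of the cylinder nodes in row $0$. By (3), each top node $v$ satisfies
$$|\mathbb E[X_v]-z|\le\varepsilon/2+\mathbb P_v(\text{visit }\mathcal S\text{ before row }0).$$
By Markov's inequality, this exceeds $\varepsilon$ for at most $\varepsilon m/8$ top nodes. At most $|\mathcal S|\le\varepsilon m/8$ pendant paths contain a stubborn agent, and every other path shares the expected belief of its top node. Each path has at most $2n/m$ nodes. Counting the whole tube as exceptional, there are at most $\varepsilon n/2+\varepsilon n/4$ exceptions. ∎

### 5.3. Proof of Theorem 3

We use the following two results.

**Committee theorem** ([11, Theorem 1], specialized to rankings). *Let finitely many voters each rank a finite set $\mathcal V$, and let $k\ge32$ be an integer. There is a nonempty $\mathcal S\subseteq\mathcal V$ with $|\mathcal S|\le k$ such that, for each $v\notin\mathcal S$, the fraction of voters ranking $v$ above every member of $\mathcal S$ is less than $32/k$.*

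**Separator theorem** ([12], with the corrected proof in [8]). *Consider a list of $N$ connected node sets in a planar graph, with at most $M$ intersecting pairs. After discarding at most $C\sqrt M+1$ of them, one can divide the rest into two groups of size at most $2N/3$ such that no set in one group meets a set in the other.*

*Proof of Theorem 3.* Fix a small $\delta=\delta(\varepsilon)$, take $\eta$ from Theorem 2, and put $k=\lceil64(\Delta+\Gamma)/\eta\rceil$.

An unabsorbed walk started from $\mu$ ranks the nodes in order of first visit. The probabilities of the rankings are rational, so they describe a finite electorate. The committee theorem gives $\mathcal S$ with $|\mathcal S|\le k$ and
$$\mathbb P(v\in\mathcal T)\le32/k\le\eta/\Gamma\qquad(v\in\mathcal A).$$
A walk absorbed at $s$ either starts there or visits one of its regular neighbors. Hence $\nu_s\le1/n+32\Delta/k\le\eta$ for large $n$. By Theorem 2, two independent traces intersect with probability at most $\delta$.

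The law of $\mathcal T$ is uniform on a list of $N$ connected sets, with repetitions, where $N$ can be taken arbitrarily large. The list has at most $\delta N^2$ intersecting pairs. Apply the separator theorem repeatedly to every group with more than $\varepsilon N/2$ members. There are $O(\log(1/\varepsilon))$ rounds, each with at most $2/\varepsilon$ applications. For small $\delta$ and large $N$, at most $\varepsilon^2N/4$ sets are discarded in total.

Assign the remaining groups one at a time to the smaller of two camps. The sizes of the camps differ by at most $\varepsilon N/2$, so each has at least $(1-\varepsilon)N/2$ members. Let $\mathcal V_0,\mathcal V_1$ be the unions of the sets in the two camps. They are disjoint. Since a trace contains its uniformly distributed starting point,
$$|\mathcal V_i|\ge(1-\varepsilon)n/2,\qquad i=0,1.$$

Put $x_s=1$ for $s\in\mathcal S\cap\mathcal V_1$, and $x_s=0$ otherwise. If a walk starts in $\mathcal V_i$ and ends at a stubborn agent whose belief is not $i$, its trace is contained in neither $\mathcal V_0$ nor $\mathcal V_1$. Such a trace was discarded. By (3),
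$$\frac1n\sum_{i=0}^1\sum_{v\in\mathcal V_i}|\mathbb E[X_v]-i|\le\frac{\varepsilon^2}4.$$
At most $\varepsilon n/4$ terms of this sum exceed $\varepsilon$. The placement is therefore $\varepsilon$-polarizing. ∎

## 6. Conclusion

Homogeneous influence extends to planar networks beyond the reach of the fluidity criterion, but by much less than was conjectured. Among unweighted planar networks of bounded degree, the largest threshold has order $\log^{3/2}n$ for each fixed tolerance. One logarithm reflects the difficulty of hitting a point in two dimensions. The remaining square root comes from lateral diffusion across the logarithmically many resistance scales that such a graph can contain.

For unrestricted weights, our bounds leave a gap between $n^{1/3}$ and $n^{1/3}\log n$. We have not optimized the dependence on $\varepsilon$. The proof uses reversibility and the planar tiling, so it does not cover directed networks or graphs that merely exclude a fixed minor.
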